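# Non-Parametric Learning of Equilibrium in Inventory Competition with Censored Demand

Claude

*Autonomous unpublished manuscript*

A customer who finds one store out of stock often tries another, so a firm's demand depends on what its rivals stock. We study a market of $n$ firms. Each sees only its own sales and runs the gradient policy of Huh and Rusmevichientong as though it were alone. In the standard spillover model, we prove that the stocking levels approach the set of Nash equilibria for every joint demand distribution with finite means. Unless some group of firms retains all of its unsatisfied customers, every firm's cost in period $t$ is, with high probability, within $O(\log^2 t/\sqrt t)$ of the cost of a manager who knows both the distribution and the rivals' current stock. This rate is optimal up to logarithmic factors and holds with or without carry-over. When such a group exists, convergence can be as slow as $t^{-1/4}$. The proof bounds the lag between the learning process and a slowed copy of itself by a network of queues. It applies to stochastic gradient play in diagonally dominant convex games with scalar actions, without monotonicity or curvature assumptions.

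*Key words:* Competitive Newsvendor; Censored Demand; Learning in Games; Last-Iterate Convergence

*MSC2020 Subject Classification:* Primary: 90B05, 91A26; Secondary: 62L20

## 1. Introduction

The non-parametric theory of inventory control rests on a simple fact: sales data reveal the slope of the newsvendor cost even when they conceal the demand. Huh and Rusmevichientong [10] turned this fact into the Adaptive Inventory Management (AIM) algorithm, whose average cost approaches the newsvendor cost at the rate $O(1/\sqrt T)$. Their analysis treats demand as independent and identically distributed. However, one firm's lost sales are often another firm's demand. When several firms learn at once, each adjustment by one of them changes the distributions that the others are trying to learn. We ask whether the guarantee survives when the whole market adopts the algorithm.

Our basic model is the competitive newsvendor model of [13, 14, 15]. Firm $i$ has primary demand $D_i$, and a fraction $a_{ij}\ge0$ of the unsatisfied primary customers of firm $j$ try firm $i$. Given stocking levels $y=(y_1,\dots,y_n)$, firm $i$ faces the demand

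$$R_i(y)=D_i+\sum_{j\ne i}a_{ij}\,[D_j-y_j]^+ ,\qquad\text{where } a_{jj}=0 \text{ and } \sum_i a_{ij}\le 1 . \tag{1}$$

The coordinates of $D$ may be dependent, and their distributions may have atoms and gaps. No firm knows the distribution of $D$, the matrix $A=(a_{ij})$, or its rivals' decisions.

Let $Q_i(u,y)$ be the expected overage and underage cost of firm $i$ when it stocks $u$ and its rivals stock according to $y$. We measure performance by the *gap*

$$\Delta_i(y)=Q_i(y_i,y)-\min_{u}Q_i(u,y).$$

For a single firm, this is the excess over the newsvendor cost. For several firms, $\max_i\Delta_i(y)\le\eta$ says that $y$ is an $\eta$-Nash equilibrium. Our main result is that the unmodified AIM algorithm achieves $E[\max_i\Delta_i(y_t)]=O(\log^2t/\sqrt t)$ in every period $t$, whenever $A$ has spectral radius less than one.

### 1.1 Overview of the Analysis

The usual analysis of gradient descent compares a firm with the best *fixed* level in hindsight, and does not control $\Delta_i$. The bound for a moving benchmark [21] is of order $\sqrt T$ times the distance that the benchmark travels. Rivals who run AIM can travel a distance of order $\sqrt T$, so this bound is linear in $T$.

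We instead compare the trajectory $Z(s)$ of the market with its slowed copy $Z(\theta s)$, where $\theta<1$. When one firm's lag between the two copies exceeds what its rivals' lags can account for, the gradient stops it from growing. The excess is therefore bounded by the workload of a queue. These queues are linked by the traffic equations $w=\mathbf 1+Aw$. Solving them shows that every firm's level fluctuates at most like a constant multiple of a random walk, plus a small drift. A firm with a large gap would have been moving faster than this, so no firm has a large gap.

### 1.2 Literature Review and Our Contributions

*Inventory Competition.* Parlar [15], Lippman and McCardle [13], and Netessine and Rudi [14] study the existence and uniqueness of equilibria when the demand distribution is known. Uniqueness is commonly proved by showing that best responses contract. Gabay and Moulin [7] relate the underlying diagonal dominance condition to the stability of deterministic adjustment processes.

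*Non-Parametric Inventory Control.* The AIM algorithm, and the bound on its excess inventory by a $GI/D/1$ queue, are due to [10]. That paper asks whether gradient descent and queues are related in more general settings. Shi et al. [18] and Pineci and Xu [16] extend the queueing argument to one manager with many products. In those papers the queue measures physical inventory. Our main queue measures a lag in the learning process, and is needed even when nothing is carried over.

*Learning in Games.* The closest work is by Jordan et al. [11]. They prove that an adaptive gradient method converges at the rate $O(\log^3T/T)$ in strongly monotone games, and apply this to competing retailers. Last-iterate rates for gradient play are also known in cocoercive games [5, 12, 19].

These results require a monotone game, and (1) need not be one. Suppose that customers spill only from firm 2 to firm 1, and that $D_2$ has no mass near $y_2$. The Jacobian of the gradient field can then be triangular, with a zero diagonal entry and a nonzero off-diagonal entry. No reweighting of the costs makes such a field monotone.

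*Related Techniques.* Coupled quantile recursions also occur in quantile temporal-difference learning. Rowland et al. [17] prove asymptotic convergence there, and Cheng et al. [6] give finite-sample bounds under regularity assumptions. The idea of comparing a solution with a time-dilated copy comes from the work of Bénilan and Crandall [3] on homogeneous evolution equations. We adapt it to dynamics that are noisy, discontinuous and not homogeneous.

*Mathematical Contributions.*

- We give what is, to our knowledge, the first distribution-free rate of convergence to equilibrium in inventory competition (Theorem 2). It concerns the levels actually stocked in each period, rather than their time averages.
- We prove almost sure convergence for every matrix allowed in (1) (Theorem 7), and show that the square-root rate can fail when the spectral radius is one (Proposition 6).
- We obtain the same last-iterate rate for diagonally dominant games (Theorem 4 and Corollary 8). The bound involves neither upper nor lower bounds on curvature, and is logarithmic in the number of players.
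- We locate the limit of efficient learning. If demand is $\rho$-Lipschitz in the stocking levels in the maximum norm, a fixed accuracy can be reached in $\mathrm{polylog}(n)$ periods when $\rho\le1$. For every $\rho>1$, any policy needs $2^{\Omega(n)}$ periods in the worst case (Corollary 9 and Theorem 10).

### 1.3 Organization

Section 2 presents the model, the main theorem with its proof, and an example of slow convergence. Section 3 treats markets that violate the main assumption, as well as general games. Section 4 lists open questions.

## 2. Adaptive Inventory Control under Competition

We formulate the problem in Section 2.1 and state the main result in Section 2.2. Section 2.3 develops the queueing argument, and Section 2.4 completes the proof.

### 2.1 Problem Formulation

Stocking levels lie in $\mathcal Y=[0,\bar y]^n$, where $\bar y$ is a capacity or a known upper bound on the newsvendor quantities. We allow more general demand than (1). Let $R_1,R_2,\dots$ be independent copies of a random function from $\mathcal Y$ to $\mathbb R_+^n$ with finite means. We write $R_{t,i}(y)$ for the demand of firm $i$ in period $t$, and $R_i(y)$ for a generic copy. It does not depend on $y_i$.

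Period $t$ proceeds as follows.

(i) Firm $i$ observes its own inventory $x_{t,i}$, where $x_{1,i}=0$.

(ii) It raises its inventory to $y_{t,i}\in[x_{t,i},\bar y]$.

(iii) It observes its sales $\min\{y_{t,i},R_{t,i}(y_t)\}$.

(iv) It pays $h_i>0$ per unit left over and $b_i>0$ per unit short.

The next inventory level satisfies $0\le x_{t+1,i}\le[y_{t,i}-R_{t,i}(y_t)]^+$ and does not anticipate future demand. This covers non-perishable and partially perishable goods. In the perishable case, $x_{t+1,i}=0$.

The expected cost is

$$Q_i(u,y)=h_i\,E[u-R_i(y)]^+ + b_i\,E[R_i(y)-u]^+ ,$$

and the minimum defining $\Delta_i$ is over $u\in[0,\bar y]$. Expected newsvendor profit differs from $-Q_i$ by a term that does not depend on $u$, so $\Delta_i$ is also the forgone profit.

### 2.2 AIM Algorithm and Main Result

For a positive vector $w$, write $\|v\|_w=\max_j|v_j|/w_j$ and $\bar w=\max_jw_j$.

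**Assumption 1** *There is a vector $w\ge\mathbf 1$ such that, with probability one,*
$$|R_i(y)-R_i(y')|\le(w_i-1)\,\|y-y'\|_w\qquad\text{for all } i \text{ and all } y,y'\in\mathcal Y .$$

The firms do not need to know $w$. The assumption holds in two main cases.

- In model (1), suppose that $A$ has spectral radius less than one. Equivalently, there is no nonempty set $I$ of firms with $\sum_{i\in I}a_{ij}=1$ for all $j\in I$. Then we may take the solution of $w=\mathbf 1+Aw$. This is the vector of flows in a queueing network that has routing fractions $a_{ij}$ and unit external arrivals at each station.
- If each $R_i$ is $\rho$-Lipschitz in the maximum norm with $\rho<1$, we may take $w_i=1/(1-\rho)$. This case allows random spillover fractions that are correlated with demand.

Each firm runs the AIM algorithm of [10] with its own parameter $\gamma_i>0$. It starts from any target $\hat y_{1,i}\in[0,\bar y]$, stocks $y_{t,i}=\max\{\hat y_{t,i},x_{t,i}\}$, and updates

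$$\hat y_{t+1,i}=P_{[0,\bar y]}\left(\hat y_{t,i}-\frac{\gamma_i\,\bar y}{\max\{b_i,h_i\}\sqrt t}\,H_{t,i}\right),\qquad
H_{t,i}=\begin{cases}h_i,&R_{t,i}(y_t)<\hat y_{t,i},\\-b_i,&\text{otherwise,}\end{cases} \tag{2}$$

where $P$ denotes projection. Since $y_{t,i}\ge\hat y_{t,i}$, demand is below the target exactly when sales are. Thus the update uses only the firm's own sales.

Let $\gamma=\max_i\gamma_i$. Throughout, $C$ denotes an absolute constant, and $L=\log(nt^2/\delta)$.

**Theorem 2** *Suppose that Assumption 1 holds and every firm uses (2). Define $K$ as follows.*

- *Perishable Inventory Case: $K=0$.*
- *Carry-Over Case: $K$ is any positive number such that $E\min\{R_i(y),\bar y\}\ge\bar y/K$ for all $i$ and $y$.*

*For any $t\ge2$ and $\delta\in(0,1)$, with probability at least $1-2\delta$, every firm $i$ satisfies*

$$\Delta_i(y_t)\le C\,\frac{\gamma}{\gamma_i}\cdot\frac{\bar y\max\{b_i,h_i\}}{\sqrt t}\left[\frac{\bar w}{\gamma}+\gamma\,\bar w^2L\,(\log t+K)\right].$$

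In model (1), a finite $K$ exists whenever no $D_i$ is identically zero. Taking $\delta=1/t$ and using $\Delta_i\le\bar y\max\{b_i,h_i\}$, we obtain

$$E\left[\frac1T\sum_{t=1}^T\max_i\Delta_i(y_t)\right]=O\left(\frac{\bar w^2\log(nT)(\log T+K)}{\sqrt T}\right).$$

The hidden constant depends only on the costs, $\bar y$ and the $\gamma_i$. No policy has a better worst-case rate than $1/\sqrt T$, even when $n=1$ [20].

### 2.3 Preliminaries

#### 2.3.1 Connection Between Gradient Play and a Network of Queues

The following lemma is deterministic. In its application, $Z$ is the path of the targets, $\varphi$ is the gradient along the path, and $M$ is the accumulated noise.

**Lemma 3** *Let $w\ge\mathbf 1$ and $\sigma,\nu\ge0$. Suppose that $Z:[0,S]\to\mathcal Y$ satisfies*
$$Z(s)=Z(0)-\int_0^s\varphi(r)\,dr-M(s),$$
*where $\varphi$ is integrable and $\|M(s)-M(s')\|_\infty\le\nu\sqrt{|s-s'|}$. Suppose also that, for all $i$ and all $s,s'\in[0,S)$,*

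$$Z_i(s)-Z_i(s')>(w_i-1)\|Z(s)-Z(s')\|_w+\sigma\quad\Longrightarrow\quad\varphi_i(s)\ge\varphi_i(s'). \tag{3}$$

*Then, for every $\tau\in[0,S]$,*
$$\|Z(S)-Z(S-\tau)\|_w\le\sigma+\frac{\bar y\,\tau}{S}+3\nu\sqrt\tau .$$

*Proof.* Let $\theta=1-\tau/S$, and define the lag $U(s)=Z(s)-Z(\theta s)$. A change of variables gives
$$Z(\theta s)=Z(0)-\theta\int_0^s\varphi(\theta r)\,dr-M(\theta s).$$
It follows that

$$U(s)=\Gamma(s)-\theta\int_0^s\big[\varphi(r)-\varphi(\theta r)\big]\,dr, \tag{4}$$

where
$$\Gamma(s)=(1-\theta)\big(Z(s)-Z(0)\big)+M(\theta s)-\theta M(s).$$

Let $m=\max_{s\le S}\|U(s)\|_w$. Consider the queues with net inputs $\Gamma_i$ and $-\Gamma_i$, whose workloads are
$$W_i^\pm(s)=\max_{r\le s}\ \pm\big(\Gamma_i(s)-\Gamma_i(r)\big).$$
We claim that

$$\pm U_i(s)\le(w_i-1)m+\sigma+W_i^\pm(s). \tag{5}$$

Suppose that $U_i(s)>(w_i-1)m+\sigma$. Since $U$ is continuous and $U(0)=0$, there is a last time $r<s$ at which $U_i$ equals this threshold. By (3), the $i$th integrand in (4) is nonnegative on $(r,s)$. Hence $U_i(s)-U_i(r)\le\Gamma_i(s)-\Gamma_i(r)$, which proves (5) with the plus sign. Exchanging the two times in (3) proves it with the minus sign.

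Next we bound the workloads. Since $M(0)=0$,
$$\begin{aligned}|M_i(\theta s)-\theta M_i(s)|&\le(1-\theta)|M_i(\theta s)|+\theta|M_i(s)-M_i(\theta s)|\\&\le\nu\sqrt{\theta(1-\theta)s}\,\big(\sqrt{1-\theta}+\sqrt\theta\big)\le\nu\sqrt{2\tau}.\end{aligned}$$
As $Z_i$ takes values in $[0,\bar y]$, we get $W_i^\pm(s)\le\bar y\tau/S+3\nu\sqrt\tau$.

Finally, choose $i$ and $s$ with $|U_i(s)|=w_im$. Then (5) gives $m\le\sigma+\bar y\tau/S+3\nu\sqrt\tau$. Since $U(S)=Z(S)-Z(S-\tau)$, the lemma follows. $\square$

#### 2.3.2 A Last-Iterate Bound for Coupled Gradient Descent

Let $g_i:[0,\bar y]\times\mathcal Y\to[-1,1]$ be functions such that, for some $w\ge\mathbf 1$,

$$u-u'\ge(w_i-1)\|y-y'\|_w\quad\Longrightarrow\quad g_i(u,y)\ge g_i(u',y'). \tag{6}$$

In particular, $g_i(\cdot,y)$ is nondecreasing, although it may be discontinuous. Consider the recursion

$$\hat y_{k+1}=P_{\mathcal Y}(\hat y_k-\epsilon_kG_k),\qquad\epsilon_k=\frac{\gamma\bar y}{\sqrt k},\qquad E[G_{k,i}\mid\mathcal F_k]=g_i(\hat y_{k,i},y_k). \tag{7}$$

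Here $(\mathcal F_k)$ is a filtration, $\hat y_k,y_k\in\mathcal Y$ are $\mathcal F_k$-measurable, and $G_k\in[-1,1]^n$ is $\mathcal F_{k+1}$-measurable. Let
$$e_t=\max_{t/2\le k\le t}\|y_k-\hat y_k\|_\infty .$$

**Theorem 4** *Under (6) and (7), for any $t\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $i$ satisfies*
$$\max_{u\in[0,\bar y]}\int_u^{\hat y_{t,i}}g_i(v,y_t)\,dv\le18\,\bar w^2e_t+\frac{C\bar y}{\sqrt t}\left[\frac{\bar w}{\gamma}+\gamma\bar w^2L\log t\right].$$

*Proof.* *Step 1: Interpolation.* Let $t_0=\lceil t/2\rceil$. Define a clock by $s_{t_0}=0$ and $s_{k+1}=s_k+\epsilon_k$. Put $S=s_t$, $\epsilon=\epsilon_{t_0}$ and $\beta=\epsilon+e_t$. Then
$$S\ge\gamma\bar y\sqrt t/3\qquad\text{and}\qquad\epsilon\le\sqrt2\,\gamma\bar y/\sqrt t .$$

Write $\hat y_{k+1}=\hat y_k-\epsilon_k(G_k+N_k)$, where $N_k$ accounts for the projection. Thus $N_{k,i}>0$ only if $\hat y_{k+1,i}=\bar y$, and $N_{k,i}<0$ only if $\hat y_{k+1,i}=0$.

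Let $Z$ be the piecewise linear path with $Z(s_k)=\hat y_k$. For $s\in[s_k,s_{k+1})$, set
$$\varphi_i(s)=g_i(\hat y_{k,i},y_k)+N_{k,i},\qquad M_i'(s)=G_{k,i}-g_i(\hat y_{k,i},y_k),$$
where $M$ is continuous and $M(0)=0$. Then $Z$ has the form required in Lemma 3. For such $s$, each of $\hat y_k$, $\hat y_{k+1}$ and $y_k$ is within $\beta$ of $Z(s)$ in the maximum norm, and hence also in $\|\cdot\|_w$.

*Step 2: The noise.* Let $\nu=\sqrt{2\epsilon L}$. For $t_0\le j<k\le t$, we have $\sum_{l=j}^{k-1}\epsilon_l^2\le\epsilon(s_k-s_j)$. By the Azuma–Hoeffding inequality, $|M_i(s_k)-M_i(s_j)|$ exceeds $\nu\sqrt{s_k-s_j}$ with probability at most $2e^{-L}$. A union bound shows that, with probability at least $1-\delta$,

$$\|M(s)-M(s')\|_\infty\le\nu\sqrt{|s-s'|} \tag{8}$$

at all pairs of grid points. The function $|M_i(s)-M_i(s')|-\nu\sqrt{s-s'}$ is convex on each cell into which the grid divides $\{s\ge s'\}$. It is therefore maximized at a vertex, and (8) holds for all $s,s'$. We work on this event from now on.

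*Step 3: The movement of the market.* We verify (3) with $\sigma=2\bar w\beta$. Let $s$ and $s'$ satisfy its premise and belong to periods $k$ and $k'$. Then
$$\hat y_{k,i}-\hat y_{k',i}>(w_i-1)\big(\|Z(s)-Z(s')\|_w+2\beta\big)\ge(w_i-1)\|y_k-y_{k'}\|_w ,$$
so (6) gives $g_i(\hat y_{k,i},y_k)\ge g_i(\hat y_{k',i},y_{k'})$. Also $\hat y_{k+1,i}>\hat y_{k'+1,i}$, so $N_{k,i}\ge0\ge N_{k',i}$. This proves (3). By Lemma 3,

$$\|Z(S)-Z(s)\|_w\le\mu(\tau):=2\bar w\beta+\frac{\bar y\tau}{S}+3\nu\sqrt\tau\qquad\text{for } 0\le S-\tau\le s\le S. \tag{9}$$

*Step 4: Slow movement implies a small slope.* Fix $i$ and let $z=\hat y_{t,i}$. Take $r$ with $18\bar w^2\beta\le r\le z$, and choose
$$\tau=\min\left\{\frac{rS}{6\bar w\bar y},\ \Big(\frac{r}{18\bar w\nu}\Big)^2\right\}\le S .$$
Writing $\mu=\mu(\tau)$, we have $2\bar w(\mu+\beta)\le6\bar w^2\beta+r/3+r/3\le r$.

Let $s\in[S-\tau,S)$ belong to period $k$. By (9), $\|y_k-y_t\|_w\le\mu+2\beta$. Also by (9), both $\hat y_{k,i}$ and $\hat y_{k+1,i}$ exceed $z-r$ by at least
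$$r-w_i\mu-\beta>(w_i-1)(\mu+2\beta).$$
Hence $g_i(\hat y_{k,i},y_k)\ge g_i(z-r,y_t)$ by (6), and $N_{k,i}\ge0$ because $\hat y_{k+1,i}>0$. Integrating over $s$,
$$\tau\,g_i(z-r,y_t)\le\int_{S-\tau}^S\varphi_i(s)\,ds\le\bar w\mu+\nu\sqrt\tau\le r .$$
Therefore

$$g_i(z-r,y_t)\le\frac r\tau\le\frac{18\bar w}{\gamma\sqrt t}+\frac{648\,\bar w^2\epsilon L}{r}. \tag{10}$$

By symmetry, the same bound holds for $-g_i(z+r,y_t)$ when $18\bar w^2\beta\le r\le\bar y-z$.

*Step 5: Integration.* Use $|g_i|\le1$ for $r\le18\bar w^2\beta+\bar y/\sqrt t$, and use (10) for larger $r\le\bar y$. The integral in the theorem is then at most
$$18\bar w^2(\epsilon+e_t)+\frac{\bar y}{\sqrt t}+\frac{18\bar w\bar y}{\gamma\sqrt t}+324\,\bar w^2\epsilon L\log t .$$
The bound on $\epsilon$ and the inequality $1\le\gamma+1/\gamma$ complete the proof. $\square$

#### 2.3.3 Inventory in Excess of the Target

The next lemma is a high-probability form of the $GI/D/1$ bound of [10]. It does not use Assumption 1. Its proof is in Appendix A.

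**Lemma 5** *Let $K$ be as in Theorem 2. For any $t\ge2$, with probability at least $1-\delta$, the AIM algorithm satisfies $e_t\le36\,\gamma\bar yKL/\sqrt t$.*

### 2.4 Proof of the Rate of Convergence (Theorem 2)

Let $\mathcal F_t$ be the history just before the demand of period $t$. Define
$$c_i=\frac{\gamma_i}{\gamma\max\{b_i,h_i\}},\qquad G_{t,i}=c_iH_{t,i},\qquad g_i(u,y)=c_i\Big[(b_i+h_i)\,\mathcal P\{R_i(y)<u\}-b_i\Big].$$
Then (2) has the form (7). Suppose that $u-u'\ge(w_i-1)\|y-y'\|_w$. By Assumption 1, $R_i(y')<u'$ implies $R_i(y)<u$, so (6) holds.

The function $g_i(\cdot,y)$ is the left derivative of $c_iQ_i(\cdot,y)$, and $|g_i|\le1$. Hence
$$c_i\,\Delta_i(y_t)\le e_t+\max_{u\in[0,\bar y]}\int_u^{\hat y_{t,i}}g_i(v,y_t)\,dv .$$
Applying Theorem 4 and Lemma 5, and dividing by $c_i$, proves Theorem 2. $\square$

### 2.5 Example: An $\Omega(t^{-1/4})$ Gap When the Spectral Radius Is One

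Consider model (1) with three firms and perishable inventory. Let $\bar y=1$, and let $b_i=1$, $h_i=3$ and $\gamma_i=1$ for all $i$. Set $a_{12}=a_{21}=a_{13}=1$, with all other entries zero. The demand vector is $(0,1,1)$ or $(3/2,0,V)$ with equal probability, where $V$ is uniform on $[0,1]$.

**Proposition 6** *In this market, $E[\max_i\Delta_i(y_t)]=\Omega(t^{-1/4})$.*

*Proof.* Firm 3 is unaffected by the others, and its newsvendor quantity is $1/2$. Write $\xi=y_3-1/2$ and $d=y_1+y_2-3/2$. The best responses of firms 1 and 2 are $\min\{1,3/2-y_2-\xi\}$ and $\min\{1,3/2-y_1\}$. Their costs have slope $-1$ below these points and $+1$ above them. Therefore
$$\Delta_1=|\max\{y_1-1,\ d+\xi\}|,\qquad\Delta_2=|\max\{y_2-1,\ d\}| .$$

Let $\eta=t^{-1/4}$, with $t$ so large that $\eta\le1/8$. We have $\max\{\Delta_1,\Delta_2\}\ge\eta/2$ in each of the following situations.

(a) $y_2\le15/16$ and $\xi\ge\eta$. Use $\Delta_1$ if $d\ge-\eta/2$, and $\Delta_2$ otherwise.

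(b) $y_1\le15/16$ and $\xi\le-\eta$. Use $\Delta_2$ if $d\ge\eta/2$, and $\Delta_1$ otherwise.

(c) $y_1,y_2\ge13/16$. Here $\Delta_2=d\ge1/8$.

Let $s=t-\lfloor\sqrt t/32\rfloor$. Between periods $s$ and $t$, no firm moves by more than $1/16$. In Appendix B we show that there is $p>0$ such that, for large $t$, the event $\{|\xi_s|\le2\eta\}$ has probability at least $1/2$, and on this event

$$\mathcal P\{\xi_t\ge\eta\mid\mathcal F_s\}\ge p\qquad\text{and}\qquad\mathcal P\{\xi_t\le-\eta\mid\mathcal F_s\}\ge p. \tag{11}$$

Condition on such a history. If $y_{s,2}\le7/8$, then (a) holds in period $t$ with probability at least $p$. If $y_{s,1}\le7/8$, the same is true of (b). Otherwise (c) holds with certainty. Thus $E[\max_i\Delta_i(y_t)]\ge p\eta/4$. $\square$

The example also shows that the bound in Theorem 2 must grow with $\bar w$. For a given $t$, lower $a_{12}$ and $a_{21}$ to $1-\eta/8$. Best responses move by less than $\eta/4$, so the same proof gives an expected gap of at least $p\eta/8$. Assumption 1 now holds with $\bar w\le24/\eta$, so this gap is $\Omega(\bar w/\sqrt t)$.

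## 3. Generalizations and Remarks

Section 3.1 proves convergence in model (1) without Assumption 1. Section 3.2 treats general games. Sections 3.3 and 3.4 determine how strongly demand may depend on stock before efficient learning becomes impossible.

### 3.1 Without a Condition on the Spillover Matrix

**Theorem 7** *Consider model (1) with any admissible matrix $A$. If inventory is carried over, suppose that no $D_i$ is identically zero. If every firm uses (2), then $\max_i\Delta_i(y_t)\to0$ with probability one. In particular, every limit point of $(y_t)$ is a Nash equilibrium.*

The proof passes to a continuous-time limit, as in [2]. It then uses a weighted sum of the gaps as a Lyapunov function, a device familiar from best-response dynamics [9].

*Proof.* *Step 1: Transient firms.* View $a_{ij}$ as the probability of a move from $j$ to $i$ in a Markov chain that may be killed. The transient firms receive no customers from the recurrent ones, and their block of $A$ has spectral radius less than one. They therefore form a market of their own that satisfies Assumption 1.

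Apply Theorem 2, inequality (9) and Lemma 5 with $\delta=t^{-2}$. By the Borel–Cantelli lemma, the following hold with probability one:

- the gaps of the transient firms tend to zero;
- their displacements over bounded intervals of the clock $\sum_k\epsilon_k$ tend to zero;
- $y_t-\hat y_t\to0$ for all firms.

*Step 2: A limiting path.* Let $f_i=c_iQ_i$. For $u\in[0,\bar y]$, nonexpansiveness of the projection and convexity give

$$\begin{aligned}(\hat y_{k+1,i}-u)^2-(\hat y_{k,i}-u)^2\le{}&-2\epsilon_k\big[f_i(\hat y_{k,i},y_k)-f_i(u,y_k)\big]+\epsilon_k^2\\&-2\epsilon_k\big[G_{k,i}-g_i(\hat y_{k,i},y_k)\big](\hat y_{k,i}-u).\end{aligned} \tag{12}$$

By the argument for (8) and the Borel–Cantelli lemma, sums of the last two terms over bounded clock intervals tend to zero almost surely. This holds simultaneously for all $u$ in a countable dense set. Fix a sample path with all of these properties.

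Suppose that a firm in a recurrent class $I$ has a gap bounded away from zero along a subsequence of periods. Shift the interpolated target path so that each of these periods in turn lies at time $0$. By the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly to a path $X:(-\infty,0]\to\mathcal Y$. Its coordinates are 1-Lipschitz, and its transient coordinates are constant.

Summing (12), passing to the limit and differentiating, we find that for almost every $s$,

$$-X_i'(s)\,\big(X_i(s)-u\big)\ge f_i(X_i(s),X(s))-f_i(u,X(s))\qquad\text{for all }u\in[0,\bar y]. \tag{13}$$

*Step 3: Evolution of a gap.* For $i\in I$, define
$$\Phi_i(s)=c_i\Delta_i(X(s)),\qquad p_i=|X_i'|,\qquad d_i=\sum_{j\in I}a_{ij}p_j-p_i .$$
The function $\Phi_i$ is Lipschitz. We claim that

$$\Phi_i'\le p_id_i\qquad\text{almost everywhere.} \tag{14}$$

Let $m(\lambda,y)=\min_u\{f_i(u,y)-\lambda u\}$, and let $u(\lambda,y)$ be the smallest minimizer. This minimizer is either an endpoint that does not depend on $y$, or a quantile of $R_i(y)$ truncated to $[0,\bar y]$, at a level determined by $\lambda$. Hence
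$$|u(\lambda,y)-u(\lambda,y')|\le\sum_ja_{ij}|y_j-y_j'| .$$
Since $m(\lambda,y)-m(0,y)=-\int_0^\lambda u(l,y)\,dl$, we have for every $\lambda$
$$\Phi_i=\big[f_i(X_i,X)-\lambda X_i-m(\lambda,X)\big]+\lambda X_i-\int_0^\lambda u(l,X)\,dl .$$

The bracket is always nonnegative. By (13), it vanishes at time $s$ if we fix $\lambda=-X_i'(s)$. For $s'<s$, it follows that
$$\Phi_i(s)-\Phi_i(s')\le\lambda\big(X_i(s)-X_i(s')\big)+|\lambda|\sum_ja_{ij}\,|X_j(s)-X_j(s')| .$$
Only $j\in I$ contribute to the sum, because transient coordinates are constant and other recurrent classes send no customers to $I$. Dividing by $s-s'$ and letting $s'\uparrow s$ proves (14).

*Step 4: The Lyapunov function.* The block of $A$ on $I$ is irreducible and has column sums one. It therefore has a positive right eigenvector $v$ with eigenvalue one. Put $q_i=p_i/v_i$ and $\Phi=\sum_{i\in I}\Phi_i/v_i$. By (14),
$$\Phi'\le\sum_{i,j\in I}a_{ij}v_jq_iq_j-\sum_{i\in I}v_iq_i^2=-\frac12\sum_{i,j\in I}a_{ij}v_j(q_i-q_j)^2 .$$

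Thus $\Phi(s)\ge\Phi(0)>0$ for all $s\le0$, and there is $\eta>0$ such that $\max_{i\in I}\Phi_i(s)\ge\eta$ for all $s\le0$. Since $\Phi$ is bounded, the last sum is integrable on $(-\infty,0]$. Because $d_i=\sum_{j\in I}a_{ij}v_j(q_j-q_i)$, each $d_i$ is square integrable. Hence there is an interval $J$ of length $3\bar y^2/\eta$ such that $\int_J|d_i|\le\eta/2$ for all $i\in I$.

Choose $i$ with $\Phi_i\ge\eta$ at the right end of $J$. By (14) and $p_i\le1$, we have $\Phi_i\ge\eta/2$ throughout $J$. By continuity and convexity, $X_i$ then stays on one side of its set of best responses. Inequality (13) shows that $X_i$ moves in a fixed direction at speed at least $\eta/(2\bar y)$. It therefore travels at least $3\bar y/2$, which is impossible. $\square$

### 3.2 Diagonally Dominant Games

Theorem 4 makes no use of the newsvendor structure. Consider a game in which player $i$ chooses $y_i\in[0,\bar y]$ and has a twice continuously differentiable cost $f_i(y)$ that is convex in $y_i$. At any point, the player can observe an unbiased estimate of $\partial_if_i(y)$ with values in $[-1,1]$.

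**Corollary 8** *Suppose that $\sum_{j\ne i}|\partial_j\partial_if_i|\le\rho\,\partial_i^2f_i$ on $\mathcal Y$ for all $i$, where $\rho<1$. Let every player run projected stochastic gradient descent with steps $\bar y/\sqrt t$. For any $t\ge2$, with probability at least $1-\delta$, the $t$th iterate is an $\eta$-Nash equilibrium with*
$$\eta=\frac{C\,\bar y\,L\log t}{(1-\rho)^2\sqrt t}.$$

*Proof.* Let $g_i(u,y)=\partial_if_i(u,y_{-i})$ and $w_i=1/(1-\rho)$. Along the segment from $(u',y')$ to $(u,y)$, the derivative of $g_i$ is at least
$$\partial_i^2f_i\cdot\big(u-u'-\rho\|y-y'\|_\infty\big).$$
Hence (6) holds. Apply Theorem 4 with $\gamma=1$ and $e_t=0$. $\square$

The second derivatives may vanish or be arbitrarily large. For nonsmooth costs, condition (6) on the subgradients replaces the derivative condition.

### 3.3 A Uniform Rate at the Threshold

A small change to the algorithm gives a distribution-free rate at the boundary of Assumption 1. It follows the classical idea of approximating a nonexpansive map by a contraction [4].

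For $\kappa\in(0,1]$, define *AIM-Damped* by replacing the event in (2) with
$$R_{t,i}(y_t)<\hat y_{t,i}-\kappa(\bar y-\hat y_{t,i}).$$
The new threshold is at most the stock, so the event is still observable from sales.

**Corollary 9** *Consider perishable inventory and a known horizon $T\ge2$. Let all firms use AIM-Damped with $\kappa=T^{-1/5}$ and $\gamma_i=\sqrt\kappa$. If each $R_i$ is 1-Lipschitz in the maximum norm, then*
$$E\left[\frac1T\sum_{t=1}^T\max_i\Delta_i(y_t)\right]\le C\,\bar y\,\max_i(b_i+h_i)\,\frac{\log^2(nT)}{T^{1/5}} .$$
*In model (1) with any admissible $A$, the same bound holds with an extra factor $n^2$.*

*Proof.* AIM-Damped is AIM applied to the demand $\tilde R_i=(R_i+\kappa\bar y)/(1+\kappa)$. In the first case, $\tilde R$ satisfies Assumption 1 with $w_i=(1+\kappa)/\kappa\le2/\kappa$. In the second case, it does so with $w=\sum_{k\ge0}(1+\kappa)^{-k}A^k\mathbf 1$, whose entries sum to at most $2n/\kappa$.

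Let $F(u)=\mathcal P\{R_i(y)<u\}$. The gaps under $R$ and $\tilde R$ differ by at most
$$(b_i+h_i)\int_0^{\bar y}\big[F(u)-F(u-\kappa\bar y)\big]\,du\le(b_i+h_i)\,\kappa\bar y .$$
Apply Theorem 2 to $\tilde R$ with $\delta=1/t$. In the first case, the average gap is of order $\kappa+\kappa^{-3/2}\log^2(nT)/\sqrt T$. In the second case, it is at most $n^2$ times this. Substituting $\kappa$ gives the result. $\square$

### 3.4 Beyond the Threshold

We use the following theorem of Babichenko [1], which extends a deterministic bound of Hirsch et al. [8] to randomized algorithms. There are absolute constants $\lambda>1$ and $\eta_0,c>0$ such that the following holds for all large $m$. Suppose that an algorithm makes at most $T$ evaluations of a map $f:[0,1]^m\to[0,1]^m$. Suppose also that, for every $f$ that is $\lambda$-Lipschitz in the maximum norm, it finds with probability at least $1/2$ a point $x$ with $\|f(x)-x\|_\infty\le\eta_0$. Then $T\ge2^{cm}$.

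**Theorem 10** *For every $\rho>1$, there is $\eta>0$ with the following property. For every large even $n$, every $T<2^{cn/2}$ and every policy, there is a market with $\rho$-Lipschitz demand in which*
$$E\left[\frac1T\sum_{t=1}^T\max_i\Delta_i(y_t)\right]>\eta .$$
*This holds even if one manager controls all the firms and observes uncensored demand.*

*Proof.* Let $n=2m$ and $\bar y=b_i=h_i=1$, with perishable inventory. Write $y=(x,x')$ with $x,x'\in[0,1]^m$. Set $\alpha=\min\{1,(\rho-1)/(\lambda-1)\}$ and $\eta=\alpha\eta_0/4$. Given a $\lambda$-Lipschitz map $f$, define deterministic demands
$$R_i(y)=(1-\alpha)x_i'+\alpha f_i(x'),\qquad R_{m+i}(y)=x_i,\qquad i=1,\dots,m .$$
These are $\rho$-Lipschitz, and one period can be simulated with one evaluation of $f$. Since $\Delta_i(y)=|y_i-R_i(y)|$, the triangle inequality gives
$$\alpha\|f(x')-x'\|_\infty\le2\max_i\Delta_i(y).$$

Suppose that some policy has expected average gap at most $\eta$ for every $f$. By Markov's inequality, with probability at least $1/2$ it visits a point at which all gaps are at most $2\eta$. At that point $\|f(x')-x'\|_\infty\le\eta_0$, which contradicts the cited theorem. $\square$

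These markets use the general demand functions of Section 2.1, and need not have the form (1).

## 4. Conclusion

A policy designed for one firm with stationary demand keeps its rate, up to logarithmic factors, when every competitor adopts it. The condition that guarantees this is the solvability of the traffic equations of a queueing network, and the rate can deteriorate when those equations have no solution.

Three questions remain open. First, the dependence on $\bar w$ in Theorem 2 is quadratic, while our lower bound is linear. Second, when the spectral radius is one, we have proved convergence of AIM and a lower bound of order $t^{-1/4}$, but no matching upper bound. Third, our argument uses scalar decisions, and does not cover firms that coordinate several substitutable products.

## Appendix A. Proof of Lemma 5

In the perishable case, $e_t=0$. In the carry-over case, $K\ge1$. Let
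$$\ell=\lceil8KL\rceil\le9KL\qquad\text{and}\qquad a=4\gamma\bar y/\sqrt t .$$
It suffices to show that $e_t\le\ell a$. If $a>\bar y/(2K)$, this follows from $e_t\le\bar y$. We therefore assume that $a\le\bar y/(2K)$.

Fix $i$, and write $Y_k=y_{k,i}-\hat y_{k,i}$ and $B_k=\min\{R_{k,i}(y_k),\bar y\}$. The target falls by at most $\epsilon_k$ in period $k$. Hence $Y_1=0$ and
$$Y_{k+1}\le[Y_k+\epsilon_k-B_k]^+ .$$

Let $k\ge\max\{2,t/2\}$. Since the steps decrease, the average of $\epsilon_j,\dots,\epsilon_{k-1}$ is at most the average of $\epsilon_1,\dots,\epsilon_{k-1}$. The latter is at most $2\gamma\bar y/\sqrt{k-1}\le a$. Unrolling the recursion gives

$$Y_k\le\max_{1\le j\le k}\ \sum_{l=j}^{k-1}(a-B_l). \tag{15}$$

The variables $B_l/\bar y$ lie in $[0,1]$ and have conditional means at least $1/K$. By the multiplicative Chernoff bound, $\ell$ consecutive values of $B_l$ sum to less than $\ell\bar y/(2K)$ with probability at most $e^{-\ell/(8K)}\le e^{-L}$. There are at most $nt$ such blocks before period $t$, counting all firms. Thus, with probability at least $1-\delta$, every complete block makes a nonpositive contribution to (15). The remaining terms contribute at most $\ell a$. $\square$

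## Appendix B. Proof of Claim (11)

For firm 3, we have $E[H_{k,3}\mid\mathcal F_k]=2\xi_k$ and $|H_{k,3}|\le3$, and the step size is $1/(3\sqrt k)$. Therefore
$$E\xi_{k+1}^2\le\Big(1-\frac4{3\sqrt k}\Big)E\xi_k^2+\frac1k .$$
Since $\xi_k^2\le1/4\le1/\sqrt k$ for $k\le16$, induction gives $E\xi_k^2\le1/\sqrt k$ for all $k$. By Chebyshev's inequality, $\mathcal P\{|\xi_s|\le2\eta\}\ge1/2$ for large $t$.

For $s\le k<t$, let $\zeta_k$ be the unprojected step that firm 3 would take in period $k$ from the level $1/2+2\eta$. These variables are independent of each other and of $\mathcal F_s$. They are bounded by $1/\sqrt k$, with mean $-4\eta/(3\sqrt k)$ and variance $(1+o(1))/(3k)$. By the functional central limit theorem, their partial sums, divided by $\eta$ and indexed by $[0,1]$, converge weakly to a Brownian motion with drift $-1/24$ and variance $1/96$.

With positive probability, this Brownian motion stays within $1/4$ of the line $r\mapsto4r$. Hence there is $p>0$ such that, for large $t$, the following event has probability at least $p$: the $\zeta_k$ sum to at least $3\eta$, and every run of consecutive $\zeta_k$ sums to at least $-\eta/2$.

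Suppose that this event occurs and that $\xi_s\ge-2\eta$. For large $t$, we have $\xi_{k+1}-\xi_k\ge\zeta_k$ whenever $\xi_k\le2\eta$. If $\xi_k\le2\eta$ for all $s\le k<t$, then $\xi_t\ge-2\eta+3\eta=\eta$. Otherwise, starting from the last $k<t$ with $\xi_k>2\eta$, we obtain
$$\xi_t\ge2\eta-1/\sqrt s-\eta/2\ge\eta .$$

This proves the first inequality in (11). The second follows in the same way, using the level $1/2-2\eta$. $\square$
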